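# Value-Directed Sampling for Monitoring POMDPs without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to execute a POMDP value function, given as $K$ $\alpha$-vectors, by sampling from the model. Poupart, Ortiz and Boutilier bounded the multi-stage error of particle filtering, assuming that the best vector is well separated from the others at every stage. We give a monitor that needs no such assumption. With $Z$ observations, effective horizon $H$, and $\alpha$-values in an interval of length $\rho$, it attains total error $\Delta\le\rho$ with $O(\rho^2HKZ\ln K/\Delta^2)$ samples per stage, whatever the number of states. For small $\Delta$ and horizons above a polylogarithmic threshold, this is optimal among all sampling monitors up to the factor $\ln K$. Particle filtering can need $2^{\Omega(H)}$ samples even when $K=Z=2$.

## 1 Introduction

Partially observable Markov decision processes (POMDPs) describe planning problems in which the agent has only indirect evidence about the state. Solving one usually produces a set of $\alpha$-vectors. To act, the agent must then determine which vector is best at its current belief state. Exact beliefs are expensive to maintain, so this *monitoring* task is often carried out by sampling.

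Poupart, Ortiz and Boutilier [1] analyzed the resulting loss in decision quality for a particle filter with evidence integration. Their multi-stage guarantee (Theorem 4 of [1]) assumes that, at every stage, one vector beats all others by a margin. This cannot be ensured in advance, and it fails whenever the sampled belief comes near an edge of the value function. They left open the analysis without a margin, without evidence integration, and with an approximate value function.

Later guarantees for particle methods depend on other properties of the model. Those of Lim et al. [2] involve a Rényi divergence that can grow exponentially with the horizon. Du et al. [3] treat linear systems and need a number of particles inversely proportional to the likelihood of the observations. Tan and Xu [4] assume uniform mixing and observation densities bounded above and below, and their convergence exponent vanishes as the discount factor approaches one.

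An alternative is to follow a *policy graph* [5]. Grześ, Poupart and Hoey [6] compile $\alpha$-vectors into such graphs using explicit belief updates. The guarantees for the graphs of Bai et al. [7] and Kutay et al. [8] depend on how well finitely many beliefs approximate the others. Trajectory trees [9] can select a good graph with no dependence on the number of states, but each tree has size exponential in the horizon.

In this paper we give a multi-stage bound that requires no separation, mixing, likelihood or covering condition, and is polynomial in the horizon (Theorem 4). The monitor pools simulated histories that lead to the same vector and learns which vector should follow each observation. It needs no evidence integration. It can be combined with the filter of [1] so that their theorem is recovered when separation holds (Theorem 5), and it extends to approximate value functions (Theorem 6). We also prove a nearly matching lower bound for all sampling monitors (Theorem 7).

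One might object that a recorded policy graph makes sampling unnecessary. As in [1], we assume that only the vectors and their first actions are available. Our results measure the cost of acting well with this information.

Section 2 fixes the model, Section 3 develops the monitor, and Section 4 proves the lower bound. Each numbered statement is proved by the argument that precedes it.

## 2 POMDPs and Sampling-Based Monitoring

### 2.1 Value Functions

A POMDP has finite sets $\mathcal S,\mathcal A,\mathcal Z$ of states, actions and observations, dynamics $P(s',o\mid s,a)$, unobserved rewards $r(s,a)$, a discount factor $\beta\in(0,1)$, and an initial belief $b_0$. We write $T(b,a,o)$ for the Bayesian update of $b$.

Except in Section 3.6, we assume as in [1] that the optimal value function is $V(b)=\max_{\alpha\in\aleph}b\alpha$ for a finite set $\aleph$. Each $\alpha$ is the value of a conditional plan with first action $A(\alpha)$. We take $\aleph$ to be pruned, so each vector is the unique maximizer at some belief. Let
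$$K=|\aleph|\ge2,\qquad Z=|\mathcal Z|,\qquad H=\frac1{1-\beta},\qquad D=KZ\ln K,$$
and let $\rho=\max_{\alpha,s}\alpha(s)-\min_{\alpha,s}\alpha(s)$.

The bounds of [1] use instead the largest range $R$ of a single vector. Since each $\alpha'$ is optimal somewhere, $\min_s\alpha(s)\le\max_s\alpha'(s)$ for all $\alpha,\alpha'$. Hence $R\le\rho\le2R$.

A *successor map* is a function $F:\mathcal Z\to\aleph$. Its backup under action $a$ is
$$(\mathcal B_aF)(s)=r(s,a)+\beta\sum_{s',o}P(s',o\mid s,a)\,F(o)(s').$$
The best value attainable from $b$ with first action $a$ is $\max_F b\,\mathcal B_aF$. Therefore
$$b\alpha\le\max_F b\,\mathcal B_{A(\alpha)}F\le V(b),$$
with equality throughout on a nonempty relatively open set of beliefs. Finitely many proper linear subspaces cannot cover such a set, so $\alpha$ equals one of these backups. Wherever $\alpha$ is optimal, that backup attains the maximum over $F$, and this maximum is taken separately for each observation. We obtain the familiar policy graph [5].

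**Fact 1** *Each $\alpha\in\aleph$ has a successor map $F_\alpha$ with $\alpha=\mathcal B_{A(\alpha)}F_\alpha$. If $\alpha$ is optimal at $b$, then $F_\alpha(o)$ is optimal at $T(b,A(\alpha),o)$ whenever the latter is defined.*

### 2.2 Sampling Monitors

A *sampling monitor* knows $\beta,\rho,\mathcal A,\mathcal Z$, the names of the vectors, and their actions. It sees the real observations and chooses the real actions. It accesses states only through *particles*, which are opaque copies of states.

One *sample* creates a particle. It is either a draw from $b_0$, or a draw of $(s',o)$ from any earlier particle under any action, optionally conditioned on an observation of positive probability. For each particle $s$, the monitor may read all values $\alpha(s)$, $r(s,a)$ and $\Pr(o\mid s,a)$ at no cost. Its *error* is
$$E=V(b_0)-\mathbb E\sum_{t\ge0}\beta^tr(s_t,a_t).$$

The filter of [1] is such a monitor. It draws independent particles from $b_0$ at stage $0$ and from $T(\tilde b_{t-1},a_{t-1},o_t)$ at stage $t$. It then acts on the best vector at their empirical distribution $\tilde b_t$. Suppose it uses
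$$n_0=\lceil R^2\ln(K/\delta)/(2\varepsilon^2)\rceil$$
particles, and the best vector at $\tilde b_t$ always leads by $2\varepsilon$. Theorem 4 of [1] states that
$$E\le\frac{h\beta\delta}{1-\beta+\beta\delta},\tag{1}$$
where $h$ bounds the loss of arbitrary behavior. Without separation, [1] proposes the heuristic estimate
$$E\le\frac{2\varepsilon\beta}{1-\beta}+\frac{2\varepsilon h\beta\delta}{1-\beta+\beta\delta}.\tag{2}$$

In [1], rewards depend only on the state. Our examples can be put in that form by storing the last reward and observation in the state. This preserves $K$ and $Z$, multiplies the error by $\beta$, and at most doubles $\rho$ in these examples.

## 3 Monitoring without Separation

We first show that the filter itself must be changed. We then describe a new monitor, analyze one block of stages, and sum over the blocks.

### 3.1 Why Particle Filtering Is Not Enough

The following example exploits particle depletion, as does the lower bound of [3]. Its point is that a very small value function offers no protection.

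Fix the number $N$ of particles and let $L=\lceil\log_2 4N\rceil$. There are two kinds of states, and actions do not affect the dynamics.

- A *tape state* $(x,t)$ has $x\in\{0,1\}^L$ and $0\le t\le L$. If $t<L$, it moves to $(x,t+1)$ and emits $x_{t+1}$. Otherwise it stays put and emits a fair bit.
- A *coin state* $\xi\in\{\pm1\}$ moves to a fresh uniform coin state and emits an independent fair bit.

The initial state is equally likely to be a uniform coin state or a uniform $(x,0)$. A safe action earns $0$. A risky action earns $-1$ in tape states and $\xi$ in coin states. After any transition, the risky action has nonpositive posterior expected reward. Thus $\aleph$ consists of the two reward vectors, $\rho=2$, and $V(b_0)=0$.

Condition on the real system being a tape. Let $y_t$ be the fraction of coin particles, and set $y_t=0$ from the first time that no particle fits the observation. Suppose $t<L$ and $0<y_t<1$. The fraction $\phi$ of tape particles that predict the next observation has conditional mean $1/2$. By convexity,
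$$\mathbb E[y_{t+1}\mid\text{past}]=\mathbb E\Big[\frac{y_t}{y_t+2(1-y_t)\phi}\Bigm|\text{past}\Big]\ge y_t.$$
The values $0$ and $1$ are absorbing, so $\mathbb Ey_L\ge1/2$.

With probability at least $3/4$, no initial particle carries the real tape, and then $y_L\in\{0,1\}$. Hence $\Pr(y_L=1)\ge1/4$. On this event the filter takes the risky action whenever the sum of $N$ fair signs is positive. This has probability at least $1/4$ at each stage $t\ge L$.

If the real system is a coin, the expected reward is zero. Altogether $E\ge\beta^LH/32$.

**Proposition 2** *For every $N$ and $\beta$ there is a POMDP with $K=Z=\rho=2$ on which the filter of [1], with $N$ particles, has*
$$E\ge\frac H{32}(8N)^{-\log_2(1/\beta)}.$$
*In particular, $E\ge H/128$ if $H\ge2$ and $N\le2^H/8$.*

For fixed $\beta$ and $\delta$, the right side of (2) is $O(N^{-1/2})$. So (2) is not a worst-case bound for any $\beta>1/\sqrt2$.

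### 3.2 A Basic Successor-Sampling Method

Our monitor keeps a current vector $\alpha_t$. A *rule* $p$ assigns to each $\alpha$ a distribution $p_\alpha$ over successor maps. To take a step under $p$, we execute $A(\alpha_t)$, observe $o_{t+1}$, draw a fresh $F\sim p_{\alpha_t}$, and set $\alpha_{t+1}=F(o_{t+1})$.

Let the budget be $N=4m$ samples per stage. At stage $0$ we draw $N$ particles from $b_0$ and let $\alpha_0$ be the empirically best vector.

The steps are divided into blocks. Block $j\ge0$ has length $B=2^j$ and consists of the steps from $t$ to $t+1$ with $t\in I_j=\{B-1,\dots,2B-2\}$. Within this block, put
$$\gamma_t=\beta^{t-B+1},\qquad\sigma=\beta\rho,\qquad\lambda=\min\Big\{\frac1{2B\sigma},\ \frac2\sigma\sqrt{\frac D{mB}}\Big\}.$$
To train the rule for block $j$, set all weights $w_\alpha(F)$ to $1$ and repeat the following for $i=1,\dots,m$.

(a) Normalize each $w_\alpha$ to obtain a rule $p^i$.

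(b) Draw a fresh $s_0\sim b_0$. Simulate from $(s_0,\alpha_0)$, using the adopted rules in earlier blocks and $p^i$ in block $j$.

(c) Along this simulated trajectory, compute the scores
$$G^i_\alpha(F)=\sum_{t\in I_j:\ \alpha_t=\alpha}\gamma_t\big[r(s_t,A(\alpha))+\beta F(o_{t+1})(s_{t+1})-\alpha(s_t)\big].\tag{3}$$

(d) Multiply $w_\alpha(F)$ by $1+\lambda G^i_\alpha(F)$.

We adopt $p^i$ for a uniformly random $i$ and use it in the real system throughout block $j$.

Training takes $2Bm$ samples, and the rule is first needed at stage $B$. For $j\ge1$ we spread the work over the stages $B/2<t\le B$, at $4m$ samples each. Block $0$ is trained at stage $1$. The budget is therefore respected.

Forward training, and no-regret learning against a given cost-to-go on the learner's own trajectories, come from Ross and Bagnell [10, 11]. Step (d) is the Prod update of Cesa-Bianchi, Mansour and Stoltz [12]. We use it because its regret depends on the squared scores of the comparator alone. By Fact 1, the comparator $F_\alpha$ has scores of order $\sqrt B$, although other maps may have scores of order $B$.

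### 3.3 One-Block Analysis

Along the real trajectory, define the gain of block $j$ as
$$\Gamma_j=\sum_{t\in I_j}\gamma_t\big[r(s_t,a_t)+\beta\alpha_{t+1}(s_{t+1})-\alpha_t(s_t)\big].$$
Training never uses the real observations. Given $\alpha_0$, the earlier rules and $p^i$, the $i$th simulated trajectory thus has the law that the real trajectory has when $p^i$ is adopted. Moreover, the map drawn at step $t$ has law $p^i_{\alpha_t}$ given the trajectory up to $(s_{t+1},o_{t+1})$. Writing $\langle p,G\rangle=\sum_Fp(F)G(F)$, we obtain
$$\mathbb E\Gamma_j=\frac1m\,\mathbb E\sum_{i=1}^m\sum_\alpha\langle p^i_\alpha,G^i_\alpha\rangle.\tag{4}$$

By Fact 1, the bracket in (3) equals
$$\beta\Big(F(o_{t+1})(s_{t+1})-\sum_{s',o}P(s',o\mid s_t,A(\alpha))\,F_\alpha(o)(s')\Big).$$
Its absolute value is at most $\sigma$. Hence $|\lambda G^i_\alpha(F)|\le1/2$, and the weights stay positive.

For $F=F_\alpha$, the bracket has conditional mean zero and conditional variance at most $\sigma^2/4$. So $M^i_\alpha=G^i_\alpha(F_\alpha)$ is a sum of martingale differences. Each step contributes to just one $\alpha$, which gives
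$$\mathbb EM^i_\alpha=0,\qquad\sum_\alpha\mathbb E(M^i_\alpha)^2\le B\sigma^2/4.\tag{5}$$

The total weight at $\alpha$ starts at $K^Z$ and is multiplied by $1+\lambda\langle p^i_\alpha,G^i_\alpha\rangle$ in round $i$. It is never below the weight of $F_\alpha$. Taking logarithms and using $\ln(1+x)\le x$,
$$\lambda\sum_i\langle p^i_\alpha,G^i_\alpha\rangle\ge-Z\ln K+\sum_i\ln\big(1+\lambda G^i_\alpha(F_\alpha)\big).\tag{6}$$
Now use $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, sum over $\alpha$, and apply (4) and (5):
$$\mathbb E\Gamma_j\ge-\frac D{\lambda m}-\frac{\lambda B\sigma^2}4.$$
By the choice of $\lambda$, we have $D/(\lambda m)\le2\sigma BD/m+\frac\sigma2\sqrt{BD/m}$ and $\lambda B\sigma^2/4\le\frac\sigma2\sqrt{BD/m}$.

**Lemma 3** *For every block, $\mathbb E\Gamma_j\ge-\beta\rho\big(\sqrt{2^jD/m}+2^{j+1}D/m\big)$.*

### 3.4 Multi-stage Analysis

The gains telescope, as in the performance difference lemma [13]:
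$$\sum_{t\ge0}\beta^tr(s_t,a_t)=\alpha_0(s_0)+\sum_{j\ge0}\beta^{2^j-1}\Gamma_j.\tag{7}$$
Let $\tilde b_0$ be the empirical distribution at stage $0$. Since $\mathbb E\,\tilde b_0\alpha_0\ge\max_\alpha b_0\alpha$, Hoeffding's lemma gives
$$\max_\alpha b_0\alpha-\mathbb E\,b_0\alpha_0\le\mathbb E\max_\alpha(\tilde b_0-b_0)\alpha\le\rho\sqrt{\ln K/(2N)}.\tag{8}$$
Comparing the $j$th term with the integers $t\in(2^{j-1},2^j]$ yields
$$\sum_j2^j\beta^{2^j}\le2\sum_{t\ge1}\beta^t\le2H,\qquad\sum_j2^{j/2}\beta^{2^j}\le2\sum_{t\ge1}\frac{\beta^t}{\sqrt t}\le2\sqrt{\pi H}.\tag{9}$$
The last step uses $\beta^t\le e^{-t/H}$ and compares the sum with an integral.

We combine (7)–(9) with Lemma 3, substitute $m=N/4$, and note that $4\sqrt\pi+1/\sqrt2<8$. This proves our main upper bound.

**Theorem 4** *For every POMDP as in Section 2.1 and every positive multiple $N$ of four, successor sampling draws at most $N$ samples per stage and has error*
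$$E\le8\rho\sqrt{\frac{KZ\ln K}{(1-\beta)N}}+\frac{16\rho\,KZ\ln K}{(1-\beta)N}.\tag{10}$$
*In particular, for $\Delta\le\rho$, a budget $N\ge100\rho^2HKZ\ln K/\Delta^2$ ensures $E\le\Delta$.*

On the examples of Proposition 2, constant error is now reached with $O(H)$ samples per stage.

### 3.5 Combination with Particle Filtering

When separation does hold, the filter needs only $n_0$ particles. We can keep this advantage without knowing beforehand whether it applies.

Call the filter *active* at stage $t$ if its belief has been defined and $2\varepsilon$-separated at all stages up to $t$. The *combined monitor* uses the filter's vector while the filter is active, and the trained rules afterwards. If the filter is inactive at stage $0$, we choose $\alpha_0$ from $N$ fresh samples.

Each training trajectory now carries its own copy of the filter, started from the real filter's initial particles. In (3), we replace $F(o_{t+1})$ by that copy's vector whenever the copy is active at $t+1$. Training can be postponed until the real filter becomes inactive, since this does not change the law of the rules.

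Equations (4) and (6) still hold for the modified scores, as does $|\lambda G^i_\alpha|\le1/2$. So does (5), with $M^i_\alpha$ denoting the unmodified score of $F_\alpha$.

Say that an active filter *slips* at stage $t+1$ if it selects a vector other than $F_{\alpha_t}(o_{t+1})$. By Fact 1, the latter is optimal for the distribution from which the new particles are drawn. A slip therefore requires that it be underestimated by at least $\varepsilon$, or that another vector be overestimated by at least $\varepsilon$. By Hoeffding's inequality, this has conditional probability at most $\delta$.

A slip changes the score of $F_\alpha$ by at most $\sigma\gamma_t$, and $\ln(1+x)$ is $2$-Lipschitz on $[-1/2,1/2]$. The bound of Lemma 3 thus worsens by at most $2\sigma\delta\sum_{t\in I_j}\gamma_t$. The same Hoeffding argument adds at most $\rho\delta$ to (8). The total increase is at most $\rho\delta+2\beta\rho\delta H\le2\rho\delta H$.

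**Theorem 5** *If $2\varepsilon$-separation holds at every stage, the combined monitor draws the same samples and takes the same actions as the filter of [1], so (1) applies unchanged. In all cases, its error is at most $2\rho\delta/(1-\beta)$ plus the right side of (10), and it draws at most $(t+1)(n_0+N(n_0+1))$ samples through stage $t$.*

### 3.6 Approximate Value Functions

The basic method stores $K^Z$ weights per vector. We now give a variant that is polynomial in $Z$ and accepts approximate value functions, at the price of a factor $\sqrt H$ in the error.

Let $\aleph$ be any finite set of vectors with associated actions, such that
$$b\alpha\le\max_Fb\,\mathcal B_{A(\alpha)}F+\eta\qquad\text{for all }\alpha\in\aleph\text{ and all beliefs }b.\tag{11}$$
For example, the vectors of the $k$th value iterate are backups of those of the previous iterate, so they satisfy (11) with $\eta=\beta\|V_k-V_{k-1}\|_\infty$.

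In step (d), use the exponential update $\exp(\lambda G^i_\alpha(F))$ of [14], with $\lambda=\sqrt{8D/m}/(B\sigma)$. The weights factor over observations. We store $K$ numbers for each pair $(\alpha,o)$ and do $O(K)$ arithmetic operations per sample.

Jointly, the rules are exponential weights on the $e^D$ tuples $\Phi=(\Phi_\alpha)$ of successor maps. In each round, the total scores of these tuples lie in an interval of length $B\sigma$. Applying Hoeffding's lemma to the logarithm of the total weight gives
$$\sum_{i,\alpha}\langle p^i_\alpha,G^i_\alpha\rangle\ge\max_\Phi\sum_{i,\alpha}G^i_\alpha(\Phi_\alpha)-\frac D\lambda-\frac{\lambda mB^2\sigma^2}8.$$
Let $\mu_\alpha(s)$ be the expected $\gamma$-weighted number of training visits to $(s,\alpha)$ in block $j$. For a fixed map $F$,
$$\mathbb E\sum_iG^i_\alpha(F)=\mu_\alpha(\mathcal B_{A(\alpha)}F-\alpha).$$
Choose each $\Phi_\alpha$ by applying (11) to the normalization of $\mu_\alpha$, or arbitrarily if $\mu_\alpha=0$. Then (4) gives
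$$\mathbb E\Gamma_j\ge-\eta\sum_{t\in I_j}\gamma_t-B\sigma\sqrt{D/(2m)}.$$
We sum using (7)–(9) and note that $2\sqrt2+1/\sqrt2<4$.

**Theorem 6** *Under (11), the exponential variant with $N=4m$ samples per stage has expected return at least*
$$\max_{\alpha\in\aleph}b_0\alpha-\frac\eta{1-\beta}-\frac{4\rho}{1-\beta}\sqrt{\frac{KZ\ln K}N}.$$

## 4 A Lower Bound for All Sampling Monitors

We now show that error of order $\rho\min\{1,\sqrt{HKZ/N}\}$ is unavoidable. Fix a monitor with $N$ samples per stage, powers of two $K\ge2$ and $Z\ge4$, and a discount factor with
$$H\ge200\log_2K\,\ln(2NH).\tag{12}$$

We hide the successor maps in slightly biased coins, a standard device [15]. This alone is not enough, because a monitor can concentrate its samples on the few coins that the real system meets. We therefore add a final exam, which can be rehearsed only on simulated trajectories that have already been played well.

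### 4.1 A Family of Hard Problems

Write $K=2^{v+1}$ and $Z=2^{u+1}$, and set
$$\ell=v+1,\quad W=2^{u+v}=KZ/4,\quad d=\ell\lfloor H/\ell\rfloor,\quad L=d+2\ell,\quad n=N(L+1).$$
The monitor draws at most $n$ samples through stage $L$. Condition (12) gives $H/2\le d\le H$, $L\le2H$, $n\le3NH$ and $d/(32\ell)\ge3\ln(2NH)$. Consequently
$$\beta^L\ge\frac1{16},\qquad\ell n\,e^{-d/(32\ell)}\le\frac1{16}.\tag{13}$$
Let $q=2^{-14}$ and $\theta=\min\{1/2,\ q\sqrt{qW/(2n)}\}$.

A *tape* is a string $x_1\cdots x_L$ of $u$-bit letters. Its *window* $w_t$ consists of the last $u+v$ bits of $x_1\cdots x_t$, padded on the left with zeros. Its *key* at $t$ is the last $v$ bits of $w_t$. The stages $\ell\le t<\ell+d$ are *quiz* stages, stage $\ell+d$ is the *gate*, and stage $L$ is the *exam*. The exam window $w_L$ involves only letters after the gate.

We will use the following property of independent uniform tapes.

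> $(*)$ Let $t\ge\ell$. Given the other tapes and the first $t-\ell$ letters of this one, $w_t$ equals the window at a specified earlier position, or at a specified position on another tape, with probability $1/W$.

Indeed, each bit of $w_t$ is fresh and must match a bit drawn before it. This is so even if the two windows overlap.

Each pair of tables $f,g:\{0,1\}^{u+v}\to\{\pm1\}$ defines a POMDP. Its states are an absorbing state $\bot$ with zero rewards, and tuples $(x,t,\xi,c)$. A tuple consists of a tape, a stage $t\le L$, a coin $\xi\in\{\pm1\}$, and a mistake counter $c$ capped at $d$. The initial state is $(x,0,1,0)$ with $x$ uniform.

An action is a pair $(k,y)$ of a key and a sign, so there are $K$ actions. If $k$ is not the current key, the reward is $-2$ and the next state is $\bot$. Otherwise:

- At a quiz stage the reward is $y\xi-\theta$, and $c$ increases by one if $y\ne f(w_t)$.
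- At the gate the reward is $0$. The state *fails*, and moves to $\bot$, if $c>d/8$ or $W<1024d$.
- At the exam the reward is $y\,g(w_L)-1$, and the next state is $\bot$.
- At other stages the reward is $0$.

A state that does not move to $\bot$ advances to stage $t+1$. It emits $x_{t+1}$ and a flag saying whether $t+1=L$, so there are $Z$ observations. Its new coin is drawn independently with mean $\theta f(w_{t+1})$ if $t+1$ is a quiz stage, and equals $1$ otherwise. Every transition to $\bot$ emits a fixed observation.

To find the value function, suppose that action $(k,y)$ is followed by letter $z$. Unless the new state is $\bot$, its window is $kz$. Consider the action with the key of $kz$ and the sign $f(kz)$, or $g(kz)$ if the flag is set. Whatever the previous state was, this action has conditional expected reward zero, and no action has more.

Hence $V(b)=\max_ab\,r(\cdot,a)$ satisfies the Bellman equation, and $\aleph$ consists of the $K$ reward vectors. The vector of $(k,y)$ is uniquely optimal at a quiz state with key $k$ and coin $y$. Also $\rho\le3$ and $V(b_0)=0$.

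Define the *cost* $C$ of the real run by charging $2$ for a wrong key, $2\theta$ for each quiz mistake, and $2$ for a wrong exam sign, until absorption. The real coins are never observed, so
$$E\ge\beta^L\,\mathbb EC\ge\mathbb EC/16.\tag{14}$$
We draw $f$ and $g$ uniformly and independently, and show that $\mathbb EC\ge\min\{1,\theta d\}/16$.

### 4.2 What the Samples Reveal

Draw in advance the real tape and $n$ *stored* tapes, to be used in order for the monitor's draws from $b_0$. For each window $w$, draw a stack of independent coins with mean $\theta f(w)$. Each new quiz particle with window $w$ takes the next coin from that stack.

Observations are determined by the state and action, so conditioning on them adds nothing. The counter affects what the monitor sees only through the gate.

Let $J=\lfloor n/(qW)\rfloor$. The Kullback–Leibler divergence between coins with means $\theta$ and $-\theta$ is $\theta\ln\frac{1+\theta}{1-\theta}\le4\theta^2$. By Pinsker's inequality, the two possible laws of a stack's first $J$ coins have total variation distance at most $\theta\sqrt{2J}\le q$. They can therefore be written as $(1-q)P_0+qQ_\pm$, with a common $P_0$.

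We may thus mark each window as *leaky* with probability $q$, independently of $f$, so that the first $J$ coins of every other window are independent of $f$.

For the analysis, we *reveal* $f(w)$ at the start if $w$ is leaky, and otherwise just before coin $J+1$ of its stack is used. Let $U$ be the set of windows revealed in these two ways through stage $L$. Then
$$\mathbb E|U|\le qW+\frac n{J+1}\le2qW.\tag{15}$$

### 4.3 Small Tables

Suppose $W<1024d$. Every gate fails, so nothing the monitor sees depends on an unrevealed value of $f$. At a real quiz stage whose window is unrevealed, its sign is wrong with probability $1/2$.

Let $\nu_w$ count the quiz stages of the real tape with window $w$. By $(*)$, $\mathbb E\sum_w\nu_w^2\le d+d^2/W$. Cauchy–Schwarz and (15) give
$$\mathbb E\sum_{w\in U}\nu_w\le\sqrt{2qW(d+d^2/W)}\le d/2.$$
Let $Y$ count the quiz stages at which the monitor's sign differs from $f(w_t)$ on the real tape, including stages after absorption. Then $\mathbb EY\ge d/4$.

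Either a wrong key is charged, or all $Y$ mistakes are. So
$$C\ge\min\{2,2\theta Y\}\ge2\min\{1,\theta d\}\,Y/d,$$
and $\mathbb EC\ge\min\{1,\theta d\}/2$.

### 4.4 Large Tables

Suppose $W\ge1024d$. We use a closure argument in the spirit of Alekhnovich, Hirsch and Itsykson [16].

At the start, also reveal all quiz windows of the real tape. Let $U'$ be their union with $U$, so that $\mathbb E|U'|\le2qW+d\le W/512$.

Whenever a stored tape has fewer than $d/2$ distinct unrevealed quiz windows, declare it *open* and reveal them all. Do this one tape at a time, in a fixed order, until no further tape qualifies. The other stored tapes are *closed*.

**Closed tapes do not pass the gate.** Consider a modified experiment in which every gate particle created on a closed tape fails. In this experiment nothing depends on the unrevealed values of $f$, so they remain independent and uniform.

When such a particle is created, the signs used along its ancestry are already fixed. Its true counter is therefore at least a sum of $d/2$ or more independent fair bits. By Hoeffding's inequality, it would truly pass with probability at most $e^{-d/16}$. The two experiments thus differ through stage $L$ with probability at most $ne^{-d/16}\le1/16$. We now work in the modified experiment.

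**Few tapes become open.** Let $M=\lfloor W/(8d)\rfloor$, so that $W/16\le Md\le W/8$. Fix $M$ stored tapes and list their $Md$ quiz positions tape by tape. Call a position a *repeat* if its window occurs earlier in the list.

Split the positions into $\ell$ classes according to $t\bmod\ell$. By $(*)$, each position is a repeat with probability at most $Md/W\le1/8$, given the earlier outcomes in its class. By the Azuma–Hoeffding inequality, more than a quarter of a class are repeats with probability at most $e^{-Md/(32\ell)}$.

Take a union bound over the classes and the choices of tapes. Every $M$ stored tapes then contain at least $3Md/4$ distinct quiz windows, except with probability
$$\ell\big(ne^{-d/(32\ell)}\big)^M\le1/16.$$
On the other hand, just after the $M$th opening at most $|U'|+Md/2$ windows are revealed, and they include all quiz windows of the open tapes. Outside the exceptional event, opening $M$ tapes therefore requires $|U'|\ge Md/4\ge W/64$. By Markov's inequality, this has probability at most $1/8$.

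**The real exam is not rehearsed.** Let $w^*$ be the real exam window. A stored tape's exam window has no influence until that tape is open, so we may draw it at that moment. The chance that one of the first $M$ open tapes has exam window $w^*$ is at most $M/W\le1/16$.

Altogether, with probability at least $3/4$, no tape that is open by stage $L$ has exam window $w^*$. On this event, flipping $g(w^*)$ changes nothing up to the monitor's choice at stage $L$. Its sign at that stage thus differs from $g(w^*)$ with probability at least $3/8$. In the true experiment, the probability is at least $3/8-1/16\ge1/4$.

When the sign differs, the real run has used a wrong key, made more than $d/8$ quiz mistakes, or answered the exam wrongly. In each case $C\ge\min\{2,\theta d/4\}$. Hence $\mathbb EC\ge\min\{1,\theta d\}/16$.

### 4.5 The Sample Complexity of Monitoring

In both cases, (14) gives a pair $f,g$ with $E\ge\min\{1,\theta d\}/256$. Since $d\ge H/2$ and $n\le3NH$,
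$$\theta d\ge\min\Big\{1,\ q^{3/2}\sqrt{HKZ/(96N)}\Big\}.$$
Rescaling the rewards gives any desired $\rho$.

**Theorem 7** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $K\ge2$ and $Z\ge4$ be powers of two, let $\rho>0$, and assume (12). For every sampling monitor with $N$ samples per stage, some POMDP with these parameters has*
$$E\ge c_0\,\rho\,\min\left\{1,\ \sqrt{\frac{KZ}{(1-\beta)N}}\right\}.$$

Let $N^*(\Delta)$ be the least per-stage budget with which a monitor can guarantee error at most $\Delta$ on all POMDPs with parameters $K,Z,\beta,\rho$. Theorem 4 bounds it from above. For $\Delta<c_0\rho$, Theorem 7 excludes every budget below $c_0^2\rho^2HKZ/\Delta^2$ that satisfies (12).

**Corollary 8** *Let $K$ and $Z$ be as in Theorem 7. If $\Delta<c_0\rho$ and $H\ge200\log_2K\,\ln(2KZH^2\rho^2/\Delta^2)$, then*
$$\frac{c_0^2\,\rho^2KZ}{(1-\beta)\Delta^2}\ \le\ N^*(\Delta)\ \le\ \frac{104\,\rho^2KZ\ln K}{(1-\beta)\Delta^2}.$$

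## 5 Concluding Remarks

Separation can be removed from the multi-stage analysis of value-directed sampling, provided the samples are used to learn which vector comes next. The budget per stage is then linear in the horizon and nearly linear in $KZ$. The lower bound shows that the logarithmic dependence on $K$ in [1] cannot survive without a further assumption or stronger access to the model.

Three questions remain. The bounds of Corollary 8 differ by a factor $\ln K$. The lower bound does not cover horizons below its polylogarithmic threshold. Finally, the method with the optimal dependence on the horizon takes time exponential in $Z$, and we do not know whether a method with the running time of Theorem 6 can attain the error of Theorem 4.
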